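# Sharp Bounds for Learning the Mallows Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mallows Block Model is a distribution over rankings of $m$ items, given by a central ranking and $d$ spread parameters. Busa-Fekete, Fotakis, Szörényi and Zampetakis (2019) stated that $O(d\log(d/\delta)/\varepsilon^2+\log m)$ samples suffice to learn it to accuracy $\varepsilon$ with confidence $1-\delta$. We sharpen and correct this theorem.

When the spread parameters are at most $1-\gamma$, we recover the central ranking and learn the distribution in KL-divergence in polynomial time from $O((d+\log(1/\delta))/\varepsilon^2+\log(m/\delta)/\gamma^2)$ samples. This is optimal in all five parameters.

For learning in total variation alone, we show that the unknown central ranking costs $\gamma^{-2}\log(1+\gamma^2m/\varepsilon^2)$ samples. This is a lower bound for all $\gamma\le 1/2$. For fixed $\delta$ we match it up to a constant when $\gamma\ge\varepsilon m^{-0.49}$ or $\varepsilon\le m^{-6}$, and up to a factor $\log m$ otherwise. In particular, with unrestricted spread parameters and $\varepsilon\le m^{-6}$, the sample complexity is $\Theta(m/\varepsilon^2)$ for every $d$.

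## 1 Introduction

In the model of Mallows (1957), the probability of a ranking of $m$ items decays geometrically with its Kendall distance from a *central ranking*. The rate of decay is the *spread parameter* $\phi\in[0,1]$. A sample can be generated by inserting the items one at a time, in the central order. The Generalized Mallows Model of Fligner and Verducci (1986) gives each insertion its own spread parameter.

Busa-Fekete, Fotakis, Szörényi and Zampetakis (2019), henceforth BFSZ, introduced the Mallows Block Model, in which the insertions are partitioned into $d$ known blocks with one parameter each. Their main theorem (Section 5.2 of the arXiv version) states that, for all parameters in $[0,1]^d$,
$$O\Big(\frac{d}{\varepsilon^2}\log\frac d\delta+\log m\Big)$$
samples suffice to learn the model in polynomial time within KL-divergence $\varepsilon^2$. They also give a lower bound $\Omega(d/\varepsilon^2+\log m)$, for a particular partition and for $\varepsilon$ below a threshold depending on $m$. We know of no later improvement.

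Three issues remain. First, the bounds differ by a factor $\log d$. Second, the upper bound is proved by recovering the central ranking, which requires the parameters to be at most $1-\gamma$ for a constant $\gamma>0$. We show that the bound is false without such a restriction. Third, the recovery step uses pairwise majority, which can be inconsistent when the parameters are unequal, even for constant $\gamma$ (Section 5.1). A different algorithm is therefore needed for $d\ge2$.

### 1.1 Results and Techniques

**Learning in KL-divergence.** Our first result removes the factor $\log d$, makes the dependence on the confidence additive, and determines the dependence on $\gamma$. The formal statement is Theorem 7.

**Informal Theorem 1.** *If the spread parameters are at most $1-\gamma$, then $\Theta\big(\frac{d+\log(1/\delta)}{\varepsilon^2}+\frac{\log(m/\delta)}{\gamma^2}\big)$ samples are necessary and sufficient to recover the central ranking and learn the distribution within KL-divergence $\varepsilon^2$. The algorithm runs in polynomial time.*

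The algorithm repeatedly finds and deletes the last item of the central ranking. Moving that item one step forward multiplies the probability of a ranking by a fixed factor. No second item has this property, even approximately. If it did, two sequences of moves with the same endpoints but different lengths would give different values for one probability.

**Learning close to the uniform distribution.** When $\gamma$ is small, a learner should not try to recover the central ranking. The formal version of the next statement is Theorem 9 together with Corollary 10.

**Informal Theorem 2.** *Learning within total variation distance $\varepsilon$ requires a number of samples of order*
$$\frac{d+\log(1/\delta)}{\varepsilon^2}+\frac1{\gamma^2}\log\Big(1+\frac{\gamma^2m}{\varepsilon^2}\Big),$$
*where the last term is $m/\varepsilon^2$ at $\gamma=0$. This many samples also suffice, up to an additive term $\mathrm{poly}(m)\log(1/\delta)$ that depends on neither $\varepsilon$ nor $\gamma$.*

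This determines the sample complexity up to universal constants in the small-$\varepsilon$ regime of the BFSZ lower bound. The proof splits the model into a product distribution and a nearly uniform distribution. For the second part we show that every weighted Kendall distance has doubling dimension $O(m)$.

**Unknown blocks.** BFSZ ask how many samples are needed to recover the block structure. Theorem 13 gives the following.

**Informal Theorem 3.** *If the partition is unknown, two blocks already require $\Omega(m/\varepsilon^2)$ samples. If the parameters of distinct blocks differ by at least $\Delta$, then $O(\log(m/\delta)/\Delta^2)$ additional samples recover the partition, and this is optimal.*

**Open Problems.** When $\gamma<\varepsilon m^{-0.49}$ and $\varepsilon>m^{-6}$, our total variation bounds for fixed $\delta$ still differ by a factor of up to $\log m$. We also do not know whether the estimator behind Informal Theorem 2 can be made efficient.

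### 1.2 Related work

For a single spread parameter, Caragiannis, Procaccia and Shah (2016) recover the central ranking from logarithmically many samples by pairwise majority. Braverman and Mossel (2009) compute the maximum likelihood ranking, and Tang (2019) studies its convergence. For the generalized model, Meilă et al. (2007) give exact search methods with exponential worst-case running time.

Liu and Moitra (2023) allow a single spread parameter to approach 1. They characterize the total variation distance between two Mallows models with the same parameter, and give a robust polynomial-time learner using $\tilde O(m^2/\varepsilon^2)$ samples. Mao and Wu (2022) study mixtures, including the high-noise regime for fixed $m$. Neither work allows different parameters for different insertions.

Mao, Weed and Rigollet (2018) proved that the unweighted Kendall distance has doubling dimension $\Theta(m)$, and used this to remove a logarithm from the rate of noisy sorting. Lemma 14 extends their upper bound to arbitrary weights. Its proof uses the sampling argument of Dudley (1978), in the spirit of shallow packing lemmas (Dutta, Ezra and Ghosh, 2016). The passage from local packing numbers to rates is due to Le Cam (1973) and Birgé (1983).

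## 2 Preliminaries and Notation

Throughout, $m\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/8$. Logarithms are natural. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants, and $\varepsilon_0$ is a small universal constant. We write $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and KL-divergence. The Kendall distance $d_K$ counts the pairs that two rankings order differently. We write $u\prec_\pi v$ if $u$ is in front of $v$ in $\pi$.

### 2.1 Ranking Distributions

For $t\in[0,1]$, let $Z_j(t)=1+t+\dots+t^{j-1}$. The truncated geometric distribution is $G_{j,t}(s)=t^s/Z_j(t)$ on $\{0,\dots,j-1\}$, with $0^0=1$. For a central ranking $\sigma=(a_1,\dots,a_m)$, put
$$V_j(\pi,\sigma)=|\{i<j: a_j\prec_\pi a_i\}|.$$
The map $\pi\mapsto(V_1,\dots,V_m)$ is a bijection onto $\prod_j\{0,\dots,j-1\}$.

**Generalized Mallows Model.** Under $P_{\sigma,\phi}$, where $\phi\in[0,1]^m$, the $V_j$ are independent with laws $G_{j,\phi_j}$. Equivalently, at *stage* $j$ the item $a_j$ is inserted with $V_j$ of the earlier items behind it (Doignon, Pekeč and Regenwetter, 2004). The value $\phi_1$ has no effect. If all $\phi_j$ equal $t$, then $P_{\sigma,\phi}(\pi)\propto t^{d_K(\pi,\sigma)}$.

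**Mallows Block Model.** Let $B$ be a partition of the stages into $d$ blocks. The family $\mathcal M(B,\gamma)$ contains all $P_{\sigma,\phi}$ for which $\phi\in[0,1-\gamma]^m$ is constant on each block. Our proofs also apply if the blocks are sets of items rather than of stages.

Let $n^\star$ be the least number of samples from which some estimator is within total variation distance $\varepsilon$ of the truth with probability at least $1-\delta$, for every member of $\mathcal M(B,\gamma)$. Define
$$\Lambda=\frac1{\gamma^2}\log\Big(1+\frac{\gamma^2m}{\varepsilon^2}\Big),\qquad \mathcal R=\frac{d+\log(1/\delta)}{\varepsilon^2}+\Lambda,$$
with $\Lambda=m/\varepsilon^2$ when $\gamma=0$. Then
$$(\log 2)\min\{\gamma^{-2},m/\varepsilon^2\}\le\Lambda\le m/\varepsilon^2.\tag{2.1}$$

For $j\ge2$ and independent $V,V'\sim G_{j,t}$ we have
$$-\frac{d}{dt}G_{j,t}(0)=\frac{Z_j'(t)}{Z_j(t)^2}=\Pr(V+V'\le j-2)\ge\frac{j-1}{2j}\ge\frac14,\tag{2.2}$$
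because $G_{j,t}$ is stochastically dominated by the uniform law $G_{j,1}$.

### 2.2 Fano's Inequality and Other Tools

**Lemma 1 (Fano).** *Suppose $N\ge2$ distributions have pairwise KL-divergence at most $\kappa$. Any procedure that identifies each of them with probability at least $1-\delta$ needs $n\ge\log(N/\delta)/(4\kappa)$ samples.*

*Proof.* Under the first distribution, some other index is returned with probability at most $\delta/(N-1)$. Data processing gives
$$n\kappa\ge(1-\delta)\log\frac{N-1}{\delta}-\log2\ge\frac14\log\frac N\delta.\qquad\blacksquare$$

If the pairwise total variation distances exceed $2\varepsilon$, an $\varepsilon$-accurate estimator yields such a procedure.

**Gilbert–Varshamov bound.** For $q\ge2$ and $k\ge1$, there are at least $\max\{2,q^{k/10}\}$ words in $[q]^k$ at pairwise Hamming distance at least $k/4$. This follows by greedy selection: a ball of radius $k/4$ has measure at most $\min\{e^{-k/8},2^kq^{-3k/4}\}\le q^{-k/10}$.

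**Hypothesis selection** (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 6). Given $Q_1,\dots,Q_N$ and $O(\log(N/\delta)/\varepsilon^2)$ samples from $P$, one can select $\hat Q$ among the $Q_i$ so that $\mathrm{TV}(\hat Q,P)\le3\min_i\mathrm{TV}(Q_i,P)+\varepsilon$ with probability at least $1-\delta$.

## 3 Concentration and Total Variation for Product Families

BFSZ prove a tail bound for one block and take a union bound over the blocks. We multiply moment generating functions instead, as Agrawal (2020) does for the multinomial distribution.

**Lemma 2.** *Fix a set of stages, partitioned into at most $d$ blocks. Let $P=\bigotimes_j G_{j,\phi_j}$, where $\phi$ is constant on blocks and at most $1-\gamma$. Let $\hat P$ be the maximum likelihood estimate in this family from $n$ samples. Then, for $x>0$,*
$$\Pr\big(n\,\mathrm{KL}(\hat P\|P)\ge x\big)\le3^de^{-x/2}.$$

*Proof.* We may discard stage 1. Fix a block with true parameter $t$, and let $P_s$ be its law under parameter $s$. Let $T$ be the sum of its coordinates, $\bar T$ the sample mean of $T$, and $\mu(s)=\mathbb E_sT$. The function $\mu$ is strictly increasing. The estimate $\hat t$ solves $\mu(\hat t)=\bar T$, or equals $1-\gamma$ if $\bar T>\mu(1-\gamma)$.

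If $t=0$ then $\hat t=0$ and the block contributes nothing, so assume $t>0$. The function $K(s)=\mathrm{KL}(P_s\|P_t)$ is continuous on $[0,1]$, and
$$K'(s)=\mathrm{Var}_s(T)\log(s/t)/s.\tag{3.1}$$
It therefore decreases up to $t$ and increases afterwards.

For $s>t$, the event $\hat t\ge s$ implies $\bar T\ge\mu(s)$. On this event the likelihood ratio of $P_s^n$ to $P_t^n$ is at least $e^{nK(s)}$. By Markov's inequality, its probability is at most $e^{-nK(s)}$. The same argument applies to $\hat t\le s$ for $s<t$.

Hence $\Pr(nK(\hat t)\ge x)\le2e^{-x}$, and integration gives $\mathbb Ee^{nK(\hat t)/2}\le3$. The blocks are independent and their divergences add, so Markov's inequality completes the proof. $\blacksquare$

**Lemma 3.** *Let $P=\bigotimes P_j$ and $Q=\bigotimes Q_j$ have the same finite support, and put $f_j=\log(Q_j/P_j)$. Suppose that $\mathbb E(f_j-\mathbb Ef_j)^4\le K(\mathrm{Var}f_j)^2$ under $P$ for every $j$. Then, for some $c_K>0$ depending only on $K$,*
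$$\mathrm{TV}(P,Q)\ge c_K\min\Big\{1,\Big(\sum_j\mathrm{Var}f_j\Big)^{1/2}\Big\}.$$

*Proof.* Put $f=\sum_j f_j$. By independence, $\mathbb E(f-\mathbb Ef)^4\le(K+3)(\mathrm{Var}f)^2$, so $\|f\|_4\le C_K\|f\|_2$. By the Paley–Zygmund inequality, $\Pr(|f|\ge\|f\|_2/2)$ is bounded below in terms of $K$. Now use $2\,\mathrm{TV}(P,Q)=\mathbb E|e^f-1|$ and $|e^x-1|\ge\frac12\min\{1,|x|\}$. $\blacksquare$

## 4 Warm-up: Lower Bounds for a Single Parameter

The single parameter model is contained in every block model. We use centers that differ by disjoint adjacent transpositions. BFSZ use one such transposition per center, and Liu and Moitra (2023, Claim 7.2) use the indicators of inverted disjoint pairs.

**Lemma 4.** *Let $\gamma\le1/2$, and consider the single parameter model with spread at most $1-\gamma$.*

1. *For $\gamma>0$, recovering the central ranking with probability $1-\delta$ requires $c\gamma^{-2}\log(m/\delta)$ samples.*
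2. *For $\varepsilon\le\varepsilon_0$, learning within total variation distance $\varepsilon$ with probability $1-\delta$ requires $c(\Lambda-\varepsilon^{-2})$ samples.*

*Proof.* Let $M=\lfloor m/2\rfloor$. For $z\in\{0,1\}^M$, obtain $\sigma_z$ from the identity by exchanging $2i-1$ and $2i$ whenever $z_i=1$. Let $P_z$ have center $\sigma_z$ and spread $e^{-\beta}$, where $2\gamma\le\beta\le1$. Then $e^{-\beta}\le1-\gamma$.

For a ranking $\pi$, put $\xi_i=\mathbf 1\{2i\prec_\pi2i-1\}$. Obtain $\pi^0$ from $\pi$ by exchanging the two items of each pair with $\xi_i=1$. The map $\pi\mapsto(\pi^0,\xi)$ is a bijection onto a product set, and
$$d_K(\pi,\sigma_z)=d_K(\pi^0,\mathrm{id})+\|\xi-z\|_1.$$
Thus $\pi^0$ is independent of $\xi$, and its law does not depend on $z$. The events $\xi_i\ne z_i$ are independent, each with probability $1/(1+e^\beta)$. With $h=\|z-z'\|_1$, a direct computation and Lemma 3 give
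$$\mathrm{KL}(P_z\|P_{z'})\le\beta^2h,\qquad\mathrm{TV}(P_z,P_{z'})\ge c\min\{1,\beta\sqrt h\}.\tag{4.1}$$

For part 1, take $\beta=2\gamma$ and apply Lemma 1 to the $M+1$ vectors of weight at most one.

For part 2, let $L$ be a large constant, and choose $\varepsilon_0$ small in terms of $L$.

**Case $\gamma^2M\le L^2\varepsilon^2$.** Take $\beta=2L\varepsilon/\sqrt M$ and a binary Gilbert–Varshamov code of length $M$. By (4.1), the distances exceed $2\varepsilon$ and the divergences are at most $4L^2\varepsilon^2$. Lemma 1 gives $n\gtrsim m/\varepsilon^2\ge\Lambda$.

**Case $\gamma^2M>L^2\varepsilon^2$.** Take $\beta=2\gamma$, $k=\lceil L^2\varepsilon^2/\gamma^2\rceil\le M$ and $q=\lfloor M/k\rfloor$. Form $k$ disjoint groups of $q$ coordinates. Vectors supported on these groups, with at most one 1 per group, are words of length $k$ over $q+1$ letters.

A Gilbert–Varshamov code gives at least $(q+1)^{k/10}$ vectors with pairwise $h\in[k/4,2k]$. The total variation distances again exceed $2\varepsilon$, and Lemma 1 gives $n\gtrsim\gamma^{-2}\log(1+M/k)$.

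If $\gamma\le\varepsilon$, then $k\le2L^2\varepsilon^2/\gamma^2$, so $n\gtrsim\Lambda$. If $\gamma>\varepsilon$, then $k\le2L^2$, so $n\gtrsim\gamma^{-2}\log(1+m)\ge\Lambda-\varepsilon^{-2}$. $\blacksquare$

## 5 Learning the Mallows Block Model

### 5.1 Estimating the Central Ranking

Pairwise majority fails already for three items. If $\phi_2=0$ and $\phi_3=3/4$, then $a_3$ is in front of $a_2$ with probability $1-1/Z_3(3/4)=21/37>1/2$. The following theorem holds for arbitrary unequal parameters and does not use the partition.

**Theorem 5.** *Let $\gamma>0$ and $\phi\in[0,1-\gamma]^m$. From $n\ge C\gamma^{-2}\log(m/\delta)$ samples of $P_{\sigma,\phi}$, one can compute $\sigma$ with probability at least $1-\delta$, in time polynomial in $n$ and $m$.*

We first describe a test of whether an item comes last. Fix a set $S$ of $j\ge2$ items and distinct $u,v\in S$. The *depth* of an item is the number of items of $S$ behind it. Let $(X,Y)$ be the depths of $(u,v)$.

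Let $\mathsf U$ be the map on depth pairs that moves $u$ one step forward. For $x\le j-2$, it is given by
$$\mathsf U(x,y)=\begin{cases}(x+1,y)&\text{if } y\ne x+1,\\(x+1,x)&\text{if } y=x+1.\end{cases}$$
Define $\mathsf V$ in the same way for $v$. Both maps are injective.

For $1\le k\le j/2$, let $A_k=\{(x,y):0\le y<x\le k\}$. On $A_k$ we have $\mathsf V^k(x,y)=(x-1,y+k)$ and
$$\mathsf U^k\mathsf V^k(x,y)=(x+k-1,\,y+k-1)=\mathsf V^{k-1}\mathsf U^{k-1}(x,y).\tag{5.1}$$
All these moves are defined because $2k-1\le j-1$.

Call a law $p$ of $(X,Y)$ *$(\psi,\tau)$-consistent* if, for every interval $I$ and every $1\le k\le j/2$,
$$\begin{aligned}|p(X\in I)-G_{j,\psi}(I)|&\le\tau,\\ |p(\mathsf U^{k-1}A_k)-\psi^{k-1}p(A_k)|&\le\tau,\\ |p(\mathsf U^k\mathsf V^kA_k)-\psi^kp(\mathsf V^kA_k)|&\le\tau.\end{aligned}\tag{5.2}$$

**Lemma 6.** *In the setting of Theorem 5, let $S=\{a_1,\dots,a_j\}$ and let $p$ be the law of $(X,Y)$.*

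1. *If $u=a_j$, then $p$ is $(\phi_j,0)$-consistent.*
2. *If $v=a_j$, then $p$ is not $(\psi,\gamma/3000)$-consistent for any $\psi\in[0,1-\gamma]$.*

*Proof.* The depth of $a_j$ has law $G_{j,\phi_j}$ and is independent of the relative order of the other items of $S$. So moving $a_j$ one step forward multiplies probabilities by $\phi_j$. This proves part 1.

For part 2, write $t=\phi_j$ and $\tau=\gamma/3000$, and suppose that $p$ is $(\psi,\tau)$-consistent. The move $\mathsf V$ multiplies probabilities by exactly $t$. Evaluating the probability of the image of $A_k$ along both sides of (5.1) gives
$$(t\psi)^{k-1}(1-t\psi)\,p(A_k)\le2\tau=\gamma/1500.\tag{5.3}$$
We find a $k$ that violates (5.3).

Put $b=1-\min\{t,\psi\}\ge\gamma$. Then $1-t\psi\ge b$ and $(1-t)(1-\psi)\ge b\gamma$. Let $X'$ be the depth of $u$ after $v$ is deleted. It is independent of $Y$, and $X=X'+\mathbf 1\{X'\ge Y\}$. Hence
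$$p(A_k)=\Pr(Y\le X'\le k-1).$$

**Case $b>1/8$ or $j\le3$.** Take $k=1$. Since $G_{j,s}(0)\ge\max\{1-s,1/j\}$ and $X=0$ implies $X'=0$,
$$p(A_1)\ge G_{j,t}(0)\big(G_{j,\psi}(0)-\tau\big)\ge\tfrac12G_{j,t}(0)G_{j,\psi}(0).$$
If $b>1/8$, the left side of (5.3) is at least $b^2\gamma/2\ge\gamma/128$. If $j\le3$, it is at least $b/18$. Both contradict (5.3).

**Case $b\le1/8$ and $j\ge4$.** Take $h=\min\{\lfloor1/(8b)\rfloor,\lfloor j/4\rfloor\}$ and $k=2h$. For $s\in\{t,\psi\}$ we have $s^h\ge1-hb\ge7/8$. Therefore $(t\psi)^{k-1}\ge(7/8)^4\ge1/2$, and
$$F(s):=G_{j,s}([0,h-1])\ge\max\{\tfrac78h(1-s),\,h/j\}.$$
The event $h\le X\le2h-1$ implies $h-1\le X'\le2h-1$. So
$$p(A_k)\ge F(t)\big(\psi^hF(\psi)-\tau\big)\ge\tfrac12F(t)F(\psi).$$
The left side of (5.3) is thus at least $bF(t)F(\psi)/4$.

Either $h\ge1/(16b)$ or $h\ge j/8$. In the first case this quantity is at least $49\gamma/65536>\gamma/1500$. In the second it is at least $b/256$. Both contradict (5.3). $\blacksquare$

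**Proof of Theorem 5.** Let $\eta=\gamma/15000$. Say that $u$ *passes against* $v$ in $S$ if the empirical law of their depths is $(\psi,3\eta)$-consistent for some multiple $\psi$ of $\eta/m$ in $[0,1-\gamma]$.

Start with $S=[m]$. Scan the items of $S$ while keeping a candidate $u$, initially the first item scanned. At each further item $v$, replace $u$ by $v$ unless $u$ passes against $v$. Declare the final candidate to be $a_{|S|}$, delete it from $S$, and repeat. This takes polynomial time.

Over all true prefixes $\{a_1,\dots,a_j\}$ and all pairs in them, (5.2) involves $O(m^5)$ fixed events. By Hoeffding's inequality, all their empirical probabilities are accurate to $\eta$ with probability at least $1-\delta$. Assume this, and suppose inductively that $S$ is the true prefix of size $j$.

The functions $G_{j,\psi}(I)$ and $\psi^k$ are $m$-Lipschitz in $\psi$. So by Lemma 6(1), $a_j$ passes against every other item. No item passes against $a_j$, since the true law would then be $(\psi,5\eta)$-consistent, contrary to Lemma 6(2). Hence $a_j$ becomes the candidate when it is scanned and is never replaced. $\blacksquare$

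### 5.2 Learning in KL-divergence and Total Variation Distance

**Theorem 7.** *Let $\gamma>0$ and $P=P_{\sigma,\phi}\in\mathcal M(B,\gamma)$. Given*
$$n\ge C\Big(\frac{d+\log(1/\delta)}{\varepsilon^2}+\frac{\log(m/\delta)}{\gamma^2}\Big)$$
*samples, one can compute in polynomial time $\hat P=P_{\hat\sigma,\hat\phi}\in\mathcal M(B,\gamma)$ such that, with probability at least $1-\delta$,*
$$\hat\sigma=\sigma\quad\text{and}\quad\mathrm{KL}(\hat P\|P)\le\varepsilon^2.$$
*For every partition $B$, every $\gamma\le1/2$ and every $\varepsilon\le\varepsilon_0$, any estimator with this guarantee needs the same number of samples up to a universal constant.*

*Proof.* Apply Theorem 5, and then maximize the likelihood in each block. On the event $\hat\sigma=\sigma$, the result is the estimator of Lemma 2 for the variables $V_j(\pi,\sigma)$. A union bound over the two failure events gives the upper bound.

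Each equation $\mu(\hat t)=\bar T$ is solved by bisection, and polynomially many bits suffice. Indeed, a nonzero root has $\mu(\hat t)\ge1/n$, and hence $\hat t\ge1/(nm^3)$. On the success event, $K(\hat t)\le1$ then forces $\log(\hat t/t)\le n(1+\log m!)$. So the derivative (3.1) is polynomially bounded near $\hat t$.

The lower bound follows from Lemma 4(1), Pinsker's inequality and Theorem 9(1) below. $\blacksquare$

The factor $\log d$ also disappears from the parameter estimation bounds of BFSZ.

**Corollary 8.** *Suppose every block contains at least $m^\star\ge1$ stages other than stage 1. If $\sigma$ is known, then for every $n\ge1$ the $d$ spread parameters can be estimated with $\ell_2$ error $C\sqrt{(d+\log(1/\delta))/(nm^\star)}$, with probability at least $1-\delta$. If $\sigma$ is unknown, the same holds once $n\ge C\gamma^{-2}\log(m/\delta)$.*

*Proof.* By (2.2) and Pinsker's inequality, $\mathrm{KL}(G_{j,s}\|G_{j,t})\ge(s-t)^2/8$ for $j\ge2$. Apply Lemma 2 and Theorem 5. $\blacksquare$

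We now drop the requirement of recovering $\sigma$, and allow $\gamma=0$.

**Theorem 9.** *For every partition $B$ into $d$ blocks and every $\gamma\in[0,1/2]$:*

1. *$n^\star\ge c\,\mathcal R$ whenever $\varepsilon\le\varepsilon_0$;*
2. *$n^\star\le C\big(m\log m+\log(1/\delta)\big)/\varepsilon^2$;*
3. *$n^\star\le C\,\mathcal R+Cm^{10}\big(m\log m+\log(1/\delta)\big)$.*

At $\gamma=0$ and $d=1$, part 1 gives $n^\star\gtrsim m/\varepsilon^2$. So the BFSZ upper bound cannot hold uniformly over $[0,1]^d$.

**Corollary 10.** *Let $\gamma\le1/2$ and $\varepsilon\le\varepsilon_0$. Then $n^\star\asymp\mathcal R$ in each of the following cases:*

- *$\varepsilon\le m^{-6}$;*
- *$\gamma\ge\varepsilon$;*
- *$\gamma\ge\varepsilon m^{-0.49}$ and $\delta\ge m^{-3}$.*

*Moreover, $\mathcal R\lesssim n^\star\lesssim\mathcal R\log m$ whenever $\delta\ge m^{-3}$.*

*Proof.* In the first case, the additive term of Theorem 9(3) is $O(\mathcal R)$. In the other two, $\gamma^{-2}\log(m/\delta)\lesssim\mathcal R$, so Theorem 7 applies. The last statement follows from (2.1) and the better of Theorems 7 and 9(2). $\blacksquare$

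Theorem 9 is proved in Appendix A. Its third part rests on two lemmas, proved in Appendices B and C. The first says that a rough estimate locates exactly every item whose estimated spread is not very close to 1.

Let $Q=P_{\mathrm{id},\psi}$ and $\lambda=m^{-2}$. Call $j\in[m]$ *pinned* if $j\ge2$ and $\psi_j<1-\lambda$. Call it *free* otherwise.

**Lemma 11.** *Let $\sigma=(a_1,\dots,a_m)$ and suppose $\mathrm{TV}(P_{\sigma,\phi},Q)\le1/(16m^5)$. Then:*

1. *for every pinned $j$, we have $a_j=j$ and $\{a_1,\dots,a_{j-1}\}=[j-1]$;*
2. *for every free $j\ge2$, we have $\phi_j\ge1-2\lambda$.*

Let $\phi^\circ$ be $\phi$ with its pinned coordinates replaced by 1. Let $\mathcal F$ be the family of all $P_{\sigma,\phi^\circ}$ such that $(\sigma,\phi)$ is a parameter of $\mathcal M(B,\gamma)$ satisfying both conclusions of Lemma 11.

**Lemma 12.** *The family $\mathcal F$ can be learned within total variation distance $\varepsilon$, with probability at least $1-\delta$, from $O(\mathcal R)$ samples.*

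### 5.3 Unknown Block Structure

Since stage 1 carries no information, recovering the partition means recovering it on $\{2,\dots,m\}$.

**Theorem 13.** *Suppose that the partition is unknown and $\gamma\le1/2$.*

1. *For $d\ge2$ and $\varepsilon\le\varepsilon_0$, learning within total variation distance $\varepsilon$ requires $c(m+\log(1/\delta))/\varepsilon^2$ samples.*
2. *Suppose $\gamma>0$ and the parameters of distinct blocks differ by at least a known $\Delta\le1/4$. Then $C(\gamma^{-2}+\Delta^{-2})\log(m/\delta)$ samples suffice to recover $\sigma$ and the partition in polynomial time, with probability at least $1-\delta$. For $d=2$ and $m\ge4$, the term $\Delta^{-2}\log(m/\delta)$ is necessary even if $\sigma$ is known.*

The proof is in Appendix A. Under the assumption of part 2, Theorem 7 therefore extends to unknown partitions at an additive cost of $O(\Delta^{-2}\log(m/\delta))$ samples.

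## Appendix A. Proofs of Theorems 9 and 13

**Proof of Theorem 9(1).** Fix the identity as the center. Let $m_i$ be the number of stages $j\ge2$ in block $i$. There are $d'\ge d/2$ blocks with $m_i\ge1$. Take a binary Gilbert–Varshamov code of length $d'$. For each codeword $z$, give block $i$ the parameter
$$\tfrac12\exp\big(-z_iL\varepsilon/\sqrt{d'm_i}\big),$$
where $L$ is a large constant. For $\varepsilon\le\varepsilon_0$ these parameters lie in $[1/4,1/2]$.

For $t\in[1/4,1/2]$ and $j\ge2$, the law $G_{j,t}$ has variance at least $G_{j,t}(0)G_{j,t}(1)\ge1/16$. Its fourth moment is bounded by a constant. By Taylor's theorem, $\mathrm{KL}(G_{j,s}\|G_{j,t})$ equals $\frac12\log^2(s/t)$ times the variance at an intermediate parameter.

So any two of our distributions have divergence $O(L^2\varepsilon^2)$, and their log-likelihood ratio has variance at least $L^2\varepsilon^2/64$. By Lemma 3, their total variation distance exceeds $2\varepsilon$ when $L$ is large and $\varepsilon\le\varepsilon_0$. Lemma 1 gives $n^\star\gtrsim(d+\log(1/\delta))/\varepsilon^2$. Together with Lemma 4(2), this gives $n^\star\gtrsim\mathcal R$. $\blacksquare$

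**Proof of Theorem 9(2).** Use half of the samples to compute the maximum likelihood parameters for each of the $m!$ centers. By Lemma 2 and Pinsker's inequality, the candidate with the true center is within $\varepsilon/4$ of the truth with probability at least $1-\delta/2$. Apply hypothesis selection with the other half. The output belongs to $\mathcal M(B,\gamma)$. $\blacksquare$

**Proof of Theorem 9(3).** Let $P=P_{\sigma,\phi}$ be the truth. By part 2, $O(m^{10}(m\log m+\log(1/\delta)))$ samples give a generalized Mallows distribution $Q$ with $\mathrm{TV}(P,Q)\le1/(16m^5)$, except with probability $\delta/3$. Relabel the items so that the center of $Q$ is the identity. Lemma 11 applies, and the learner now knows the family $\mathcal F$. From here on we use fresh samples.

Encode a ranking by the observable coordinates $W_j=V_j(\pi,\mathrm{id})$. For pinned $j$, Lemma 11(1) gives $W_j=V_j(\pi,\sigma)$.

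Let $J=\{s+1,\dots,t\}$ be a maximal interval of free stages. By Lemma 11(1), the first $s$ items of $\sigma$ form the set $[s]$, and the next $t-s$ form the set $J$. Hence $(W_j)_{j\in J}$ and $(V_j(\pi,\sigma))_{j\in J}$ are bijective encodings of the same object, namely the position of each item of $J$ in the restriction of $\pi$ to $[t]$.

It follows that the pinned coordinates of $W$ are independent of the free ones and have law $\bigotimes G_{j,\phi_j}$. The law of the free coordinates does not depend on the pinned parameters. So replacing the pinned coordinates by independent uniform ones turns a sample of $P$ into a sample of $P_{\sigma,\phi^\circ}\in\mathcal F$.

Learn the law of the pinned coordinates by Lemma 2. Learn $P_{\sigma,\phi^\circ}$ by Lemma 12, and take its marginal on the free coordinates. With $O(\mathcal R)$ samples, each estimate has total variation error at most $\varepsilon/2$, except with probability $\delta/3$. Their product is within $\varepsilon$ of the law of $W$. $\blacksquare$

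**Proof of Theorem 13.** For part 1, apply the construction of Theorem 9(1) with singleton blocks. Every distribution in it uses at most two parameter values. It is therefore a $d$-block model for some partition.

For part 2, recover $\sigma$ by Theorem 5. By Hoeffding's inequality, $O(\Delta^{-2}\log(m/\delta))$ samples estimate every $\Pr(V_j=0)$ within $\Delta/20$. By (2.2), this gives every $\phi_j$ with $j\ge2$ within $\Delta/5$. Two stages then lie in the same block exactly when their estimates differ by at most $\Delta/2$.

For necessity, give one stage in $\{2,\dots,m\}$ the parameter $1/2-\Delta$, and give all other stages $1/2$. This yields $m-1$ distinct partitions with pairwise divergence $O(\Delta^2)$. Apply Lemma 1. $\blacksquare$

## Appendix B. Proof of Lemma 11

Call a pair $u<v$ *close* if no pinned index lies strictly between $u$ and $v$. Let $E_{uv}$ be the event that $u$ is immediately in front of $v$.

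**Close pairs are often adjacent.** We show that $Q(E_{uv})\ge1/(2m^3)$ for every close pair.

Stage $u$ inserts at the back with probability at least $1/u$. A free stage $w\ge2$ avoids the back with probability
$$\psi_wZ_{w-1}(\psi_w)/Z_w(\psi_w)\ge(1-\lambda)(w-1)/w.$$
Stage $v$ inserts at the back with probability at least $1/v$. So after stage $v$, the item $u$ is immediately in front of $v$ with probability at least
$$\frac1u\cdot(1-\lambda)^m\frac u{v-1}\cdot\frac1v\ge\frac1{2m^2}.$$

Now suppose that the gap between them has $t\ge1$ items behind it, and that $k$ insertions remain. We claim that the gap stays empty with probability at least $t/(t+k)$. This is clear for $k=0$. The next insertion depth $V$ has a nonincreasing mass function, so $\Pr(V=t)\le\Pr(V<t)/t$. By induction, the probability is at least
$$\Pr(V<t)\frac{t+1}{t+k}+\Pr(V>t)\frac t{t+k-1}\ge\frac t{t+k}.$$
Since $t/(t+k)\ge1/m$, the bound on $Q(E_{uv})$ follows.

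**Comparing odds.** Exchanging two adjacent items changes only the insertion depth of the one inserted later, and changes it by one. Thus $Q(E_{vu})=\psi_vQ(E_{uv})$.

Write $P=P_{\sigma,\phi}$. For a close pair we have $P(E_{uv})\ge1/(4m^3)$. So $\rho_{uv}=P(E_{vu})/P(E_{uv})$ satisfies
$$|\rho_{uv}-\psi_v|\le8m^3\,\mathrm{TV}(P,Q)\le\lambda/2.\tag{B.1}$$
Let $\phi(w)$ be the parameter of the stage at which $\sigma$ inserts the item $w$. The same exchange under $P$ gives
$$\rho_{uv}=\begin{cases}\phi(v)\le1&\text{if }u\prec_\sigma v,\\1/\phi(u)\ge1&\text{if }v\prec_\sigma u.\end{cases}\tag{B.2}$$

**Part 1.** Let $u<v$ be close. If $v$ is pinned, then $\rho_{uv}<1-\lambda/2$. Hence $u\prec_\sigma v$ and $\phi(v)<1-\lambda/2$. Taking $u=v-1$ shows that the last inequality holds for every pinned item.

If $u$ is pinned and $v\prec_\sigma u$, then $\rho_{uv}=1/\phi(u)>1+\lambda/2$, contradicting (B.1). So $\sigma$ agrees with the identity on every close pair that contains a pinned item. Part 1 follows by transitivity.

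**Part 2.** Let $j\ge2$ be free. By part 1, $a_j$ lies in the maximal free interval containing $j$. The item $a_{j-1}$ lies in that interval or is the pinned item just before it. So the two items form a close pair.

If $a_{j-1}<a_j$, then (B.1) and (B.2) give $\phi_j\ge\psi_{a_j}-\lambda/2\ge1-2\lambda$. Otherwise they give $1/\phi_j\le1+\lambda/2$, which also implies $\phi_j\ge1-2\lambda$. $\blacksquare$

## Appendix C. Proof of Lemma 12

We begin with the packing bound for weighted Kendall distances. Given weights $w_{uv}\ge0$ on unordered pairs, let $d_w(\sigma,\sigma')$ be the total weight of the pairs that $\sigma$ and $\sigma'$ order differently.

**Lemma 14.** *If $N\ge2$ rankings have all pairwise distances $d_w$ in $[1,L]$, then $\log N\le Cm\log(2L)$.*

*Proof.* Put $\ell=2\log N$. Form a random graph on $[m]$ by including each pair independently with probability $1-e^{-\ell w_{uv}}\le\ell w_{uv}$. Every ranking orients this graph acyclically.

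Two of our rankings give the same orientation with probability at most $e^{-\ell}=N^{-2}$. So all $N$ orientations are distinct with probability greater than $1/2$.

Relative to the first ranking, each ranking reverses at most $\ell L$ edges in expectation. With probability at least $1/2$, the total over all rankings is at most $2N\ell L$. Fix a graph with both properties. At least $N/2$ of its orientations reverse at most $k=4\ell L$ edges.

An acyclic orientation is determined by its out-degrees. Indeed, if two orientations have equal out-degrees, then the edges on which they differ have equal in-degree and out-degree at every vertex. If there are any such edges, they contain a directed cycle.

Reversing at most $k$ edges changes the out-degree vector by a difference of two nonnegative integer vectors, each with sum at most $k$. Therefore
$$\frac N2\le\binom{m+\lfloor k\rfloor}{m}^2\le\big(e(1+k/m)\big)^{2m}.$$
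With $x=(\log N)/m$, this gives $x\le3+2\log(8L)+2\log(1+x)$. Since $2\log(1+x)\le x/2+2$, we obtain $x\le10+4\log(8L)$. $\blacksquare$

**Step 1: a Euclidean metric on $\mathcal F$.** For $P_{\sigma,\phi^\circ}\in\mathcal F$, define item weights by $\beta_{a_1}=0$ and $\beta_{a_j}=-\log\phi_j^\circ$ for $j\ge2$. Then $0\le\beta_v\le4/m^2$. Define a matrix $\Gamma=\Gamma^{\sigma,\beta}$ by
$$\Gamma_{uv}=\beta_v\mathbf 1\{u\prec_\sigma v\}.$$
The probability of $\pi$ is proportional to $\exp(-\sum_{u,v}\Gamma_{uv}\mathbf 1\{v\prec_\pi u\})$, and the exponent lies in $[-2,0]$. So the density $g$ with respect to the uniform distribution lies in $[e^{-2},e^2]$. Expectations and norms of functions below refer to the uniform distribution.

Put $s(\Gamma)=(\Gamma-\Gamma^\top)\mathbf 1\in\mathbb R^m$ and
$$D(\Gamma,\Gamma')^2=\|\Gamma-\Gamma'\|_F^2+\|s(\Gamma)-s(\Gamma')\|_2^2.$$
We claim that
$$\|g-g'\|_2\asymp D(\Gamma,\Gamma').\tag{C.1}$$

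Let $A=(\Gamma-\Gamma^\top)-(\Gamma'-\Gamma'^\top)$. Let $\chi_{uv}$ be $1$ if $u\prec_\pi v$ and $-1$ otherwise. Then $\log(g/g')$ differs by a constant from the mean-zero function $f=\frac12\sum_{u<v}A_{uv}\chi_{uv}$.

The bounds on the densities give $|g-g'|\asymp|\log(g/g')|$ pointwise. Hence $\|f\|_2\lesssim\|g-g'\|_2$. Conversely,
$$\|g-g'\|_2^2\lesssim\mathbb E[(g-g')\log(g/g')]=\mathbb E[(g-g')f]\le\|g-g'\|_2\|f\|_2.$$

For distinct $u,v,w$ we have $\mathbb E\chi_{uv}\chi_{uw}=1/3$, and the signs of disjoint pairs are independent. Expanding the square gives
$$12\|f\|_2^2=\sum_{u<v}A_{uv}^2+\|A\mathbf 1\|_2^2.$$
Finally, $\Gamma$ is the entrywise positive part of $\Gamma-\Gamma^\top$, so $\|\Gamma-\Gamma'\|_F\le\|A\|_F\le2\|\Gamma-\Gamma'\|_F$. This proves (C.1).

**Step 2: local packing.** Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal F$ in the metric $D$. For $r\ge\varepsilon$, let $\mathcal N_r$ be the set of its points within distance $r$ of a fixed member of $\mathcal F$. We claim that
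$$\log|\mathcal N_r|\le Cr^2(d/\varepsilon^2+\Lambda).\tag{C.2}$$

*Case $\gamma^2m\ge\varepsilon^2$.* A pinned item has the same predecessors in all centers of $\mathcal F$. So a pair ordered differently by two centers consists of free items, and it contributes at least $\gamma^2$ to $\|\Gamma-\Gamma'\|_F^2$. The centers in $\mathcal N_r$ are therefore within Kendall distance $r^2/\gamma^2$ of a fixed ranking.

For $0<x<1$ we have $\sum_\sigma x^{d_K(\sigma,\mathrm{id})}=\prod_jZ_j(x)\le(1-x)^{-m}$. So there are at most $x^{-r^2/\gamma^2}(1-x)^{-m}$ such centers. Take $x=(1+\gamma^2m/\varepsilon^2)^{-1}$. By (2.1), the logarithm of this count is at most
$$r^2\Lambda+\varepsilon^2/\gamma^2\le3r^2\Lambda.$$

For a fixed center, $\Gamma$ lies in a linear space of dimension at most $d$, on which $D$ comes from a norm. That center contributes at most $(1+2r/\varepsilon)^d$ points. This proves (C.2) in this case.

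*Case $\gamma^2m<\varepsilon^2$.* By (2.1), it suffices to show that $\log|\mathcal N_r|\le Cm\log(2r/\varepsilon)$.

Let $N_v$ be the number of predecessors of $v$ in the center, rounded down to a power of two, with $N_v=0$ for the first item. The vector $(N_v)$ is determined by the nested sets of the first $1,2,4,\dots$ items. Choosing these sets from the largest to the smallest shows that there are at most $2^{3m}$ such vectors. Restrict attention to the points of $\mathcal N_r$ that share one of them.

For two such points, column $v$ of $\Gamma-\Gamma'$ has at least $N_v$ entries of absolute value at least $|\beta_v-\beta_v'|$. To see this, consider the predecessors of $v$ in the model that gives $v$ the larger weight. Hence the map
$$\Gamma^{\sigma,\beta}\mapsto\big(s(\Gamma^{\sigma,\beta}),\,(\sqrt{N_v}\,\beta_v)_v\big)\in\mathbb R^{2m}$$
does not increase distances. Its image has diameter at most $2r$. Split the image into $(Cr/\varepsilon)^{2m}$ cells of diameter at most $\varepsilon/10$.

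Fix a cell, and let $b$ be the weight vector of one of its points. Item $v$ has at most $2N_v$ predecessors, so every point of the cell satisfies
$$\|\Gamma^{\sigma,\beta}-\Gamma^{\sigma,b}\|_F\le\sqrt2\,\varepsilon/10.$$
Two distinct points of the cell have $\varepsilon\le D\le2r$, and their vectors $s$ differ by at most $\varepsilon/10$. It follows that
$$\varepsilon/2\le\|\Gamma^{\sigma,b}-\Gamma^{\sigma',b}\|_F\le3r.$$
The square of this norm is exactly $d_w(\sigma,\sigma')$, with $w_{uv}=b_u^2+b_v^2$. After rescaling the weights, Lemma 14 bounds the size of the cell by $(2r/\varepsilon)^{Cm}$. Multiplying the three counts proves (C.2).

**Step 3: the estimator.** Maximize the likelihood over $\mathcal N$. Let $g$ be the true density, and choose $g_0\in\mathcal N$ within $D$-distance $\varepsilon$ of it. Let $g_1\in\mathcal N$ be at distance $t$ from $g_0$. By (C.1), the density bounds and the Cauchy–Schwarz inequality,
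$$\mathbb E\big[g\sqrt{g_1/g_0}\big]=\mathbb E\sqrt{g_0g_1}+\mathbb E\big[(g-g_0)\big(\sqrt{g_1/g_0}-1\big)\big]\le1-ct^2+C\varepsilon t.$$

For a large constant $L$ and $t\ge L\varepsilon$, this is at most $e^{-ct^2/2}$. By Markov's inequality, the likelihood of $g_1$ on $n$ samples reaches that of $g_0$ with probability at most $e^{-cnt^2/2}$.

Sum over the shells $2^iL\varepsilon\le t<2^{i+1}L\varepsilon$ and use (C.2). The maximizer is at distance at least $L\varepsilon$ from $g_0$ with probability at most
$$\sum_{i\ge0}\exp\Big(4^iL^2\varepsilon^2\big[4C(d/\varepsilon^2+\Lambda)-cn/2\big]\Big).$$
This is at most $\delta$ when $n$ is a sufficiently large constant multiple of $\mathcal R$. Outside this event, (C.1) bounds the total variation error by $O(\varepsilon)$. Dividing $\varepsilon$ by a constant changes $\mathcal R$ by at most a constant factor, and the lemma follows. $\blacksquare$
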